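# A Short Proof of the Sensitivity Formula for the Allelic Test in Genome-Wide Association Studies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Differentially-private mechanisms for publishing the results of a genome-wide association study (GWAS) scale their noise to the sensitivity of a test statistic. Yu, Fienberg, Slavković and Uhler [4] expressed the sensitivity of the allelic test statistic, for arbitrary numbers of cases and controls, as the maximum of four rational functions. Their derivation optimizes directional derivatives over contingency tables. We give a short proof without calculus. The change caused by one individual is exactly the difference of two values of a single monotone function, and the four expressions are obtained by substituting extreme counts. The argument gives the upper bound for all group sizes, and equality when each group has at least three members. We also determine the smaller group sizes for which equality holds.

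## 1. Introduction

In a case-control GWAS, each single-nucleotide polymorphism (SNP) receives a score measuring how differently it is distributed among individuals with and without a disease. Homer et al. [1] showed that aggregate genetic data can, under some conditions, reveal who took part in a study. Differential privacy, due to Dwork et al. [2], limits such inferences by adding noise. The amount of noise is governed by the sensitivity of the score, that is, by the largest effect one participant can have on it.

Uhler et al. [3] computed the sensitivity of the Pearson $\chi^2$-statistic for studies with as many cases as controls. Yu et al. [4] removed this restriction and also treated the allelic test statistic. The allelic formula, their Theorem 3.7, is the most demanding of their results and is the subject of this paper. Their proof differentiates the statistic, completes a square in the derivative, and distinguishes three sign conditions on the margins. It then optimizes over two families of tables and evaluates finite differences at the optimizers. Along the way it treats maximizing a directional derivative as equivalent to maximizing a finite difference, a step that needs its own justification.

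Later work has mostly pursued other mechanisms and other tables. Yu and Ji [5] and Simmons and Berger [6] studied scores based on the distance between data sets, and Kakizaki et al. [7] built a mechanism on the geometry of the $\chi^2$-statistic. Sei and Ohsuga [8] considered larger tables, and Yamamoto and Shibuya [9] derived sensitivities for further GWAS statistics. We know of no second proof of the exact allelic formula.

The proof given here starts from a classical expansion of the $\chi^2$-statistic. The idea of applying it to sensitivity, by writing the statistic in terms of the row that does not change, is taken from Appendix A of [4], where it is used for the genotype table only. The extremal tables are also those of [4]. What we add is the observation that, on the allelic table, the expansion yields a difference that is monotone in each of its four counts, so that no optimization problem remains.

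Section 2 fixes the notation. Section 3 derives the expansion and states the sensitivity results, and Section 4 discusses their use in private release. The proof of the allelic formula is in Appendix A, and groups of one or two individuals are treated in Appendix B. None of the proofs relies on a result of [4].

## 2. Main Definitions and Notation

Throughout, the number of cases $R\ge1$ and the number of controls $S\ge1$ are fixed, and $N=R+S\ge3$.

**Definition 1.** Two data sets are *neighbors*, written $D\sim D'$, if one arises from the other by changing the genotype of a single case or a single control.

**Definition 2.** The *sensitivity* of a statistic $f$ on a family of data sets is the largest value of $|f(D)-f(D')|$ over neighbors $D\sim D'$ that both belong to the family. It is $0$ if there is no such pair.

### 2.1. Genotype and Allelic Contingency Tables

We use the notation of [4]. Table 1 counts individuals by genotype, and Table 2 counts their alleles. A genotype table has *positive margins* if $n_0,n_1,n_2\ge1$. In particular, such a table contains a heterozygote.

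Table 1: Individuals by number of minor alleles

| | 0 | 1 | 2 | Total |
|---|---|---|---|---|
| Case | $r_0$ | $r_1$ | $r_2$ | $R$ |
| Control | $s_0$ | $s_1$ | $s_2$ | $S$ |
| Total | $n_0$ | $n_1$ | $n_2$ | $N$ |

Table 2: Alleles by type

| | Minor | Major | Total |
|---|---|---|---|
| Case | $r_1+2r_2$ | $2r_0+r_1$ | $2R$ |
| Control | $s_1+2s_2$ | $2s_0+s_1$ | $2S$ |
| Total | $n_1+2n_2$ | $2n_0+n_1$ | $2N$ |

**Definition 3.** The *Pearson $\chi^2$-statistic* of a two-row table with second row $(s_j)$, column sums $(n_j)$ and row sums $R,S$ is
$$Y=\sum_j\frac{(s_jN-n_jS)^2}{n_jRS}.$$

**Definition 4.** The *allelic test statistic* $Y_A$ is the Pearson $\chi^2$-statistic of Table 2. Explicitly,
$$Y_A=\frac{2N}{RS}\,\frac{\{N(s_1+2s_2)-S(n_1+2n_2)\}^2}{(n_1+2n_2)(2n_0+n_1)}.$$

Both statistics are unchanged when the roles of cases and controls are exchanged, because $r_jN-n_jR=-(s_jN-n_jS)$.

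## 3. Sensitivity Results

Expanding the squares in Definition 3 gives
$$Y=\frac{N^2}{RS}\sum_j\frac{s_j^2}{n_j}-\frac{NS}{R}.\tag{1}$$
For the allelic table, $R$, $S$ and $N$ are all doubled, so the factor in front of the sum is again $N^2/(RS)$.

When a case changes genotype, only the denominators $n_j$ in (1) move. Suppose that a column has control count $y$ and that its case count rises from $p$ to $p+k$. Its term in the sum then falls by
$$\varphi_k(y,p)=\frac{y^2}{y+p}-\frac{y^2}{y+p+k}=k\cdot\frac{y}{y+p}\cdot\frac{y}{y+p+k}.$$
We set $\varphi_k(0,0)=0$. The product form shows that, for $y,p\ge0$,
$$\varphi_k(y,p)\ \text{ is nonnegative, nondecreasing in } y\text{, and nonincreasing in } p.\tag{2}$$
Facts (1) and (2) are the only tools we need.

### 3.1. The Pearson $\chi^2$-Statistic

We first recall the genotype result, whose proof is the model for ours. The argument is that of [4], rewritten in terms of $\varphi_1$.

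**Theorem 3.1** (Yu et al. [4, Theorem 3.4 and Corollary 3.5])**.** *Consider genotype tables with positive margins. If the control row is fixed and has largest entry $s_{\max}$, then $Y$ has sensitivity at most $\frac{N^2}{RS}\frac{s_{\max}}{s_{\max}+1}$. If both rows may vary and $R,S\ge3$, then $Y$ has sensitivity $\frac{N^2}{RS}\frac{L}{L+1}$, where $L=\max\{R,S\}$.*

*Proof.* Moving a case from column $j$ to column $i$ lowers $\frac{RS}{N^2}Y$ by
$$\varphi_1(s_i,r_i)-\varphi_1(s_j,r_j-1)\le\varphi_1(s_{\max},0)=\frac{s_{\max}}{s_{\max}+1}\le\frac{S}{S+1}.$$
Reversing the move bounds increases in the same way. Equality holds throughout if the control row is $(0,S,0)$ and the case row changes from $(R-1,0,1)$ to $(R-2,1,1)$. Changes in the controls are symmetric. $\square$

### 3.2. The Allelic Test Statistic

Define
$$A(S)=\varphi_2(2S,1)=\frac{8S^2}{(2S+1)(2S+3)}$$
and
$$
\begin{aligned}
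B(R,S)&=\varphi_2(2S-1,0)-\varphi_2(1,2R-2)\\
&=\frac{2(2S-1)}{2S+1}-\frac{2}{(2R-1)(2R+1)}
=\frac{4[(2R^2-1)(2S-1)-1]}{(2R+1)(2R-1)(2S+1)},
\end{aligned}
$$
and put
$$\Delta=\frac{N^2}{RS}\max\{A(S),\ B(R,S),\ A(R),\ B(S,R)\}.$$
After multiplication by $N^2/(RS)$, the four entries are the four expressions of [4, Theorem 3.7], in the same order.

**Theorem 3.2** (Yu et al. [4, Theorem 3.7])**.** *On genotype tables with positive margins, the sensitivity of $Y_A$ is at most $\Delta$ for all $R$ and $S$. It equals $\Delta$ whenever $R,S\ge3$.*

*Proof.* See Appendix A. $\square$

In [4], equality is stated without a condition on $R$ and $S$, although the extremal tables given there all have positive margins only if $R,S\ge3$. The next result shows that some condition is necessary. Together with Theorem 3.2, it establishes the equality for every pair $(R,S)$ for which it is true.

**Proposition 3.3.** *Suppose that $\min\{R,S\}\le2$. On genotype tables with positive margins, the sensitivity of $Y_A$ equals $\Delta$ if and only if $\min\{R,S\}=2$ and $\max\{R,S\}\le12$.*

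*Proof.* See Appendix B. $\square$

## 4. Consequences for Privacy-Preserving Release

The Laplace mechanism [2] and the algorithms of [4] for releasing the top-ranked SNPs require only an upper bound on the sensitivity. The exceptions in Proposition 3.3 therefore do not affect their privacy guarantees.

Positivity of the genotype margins is itself a property of the private data, and a curator may prefer not to assume it. The computation in Appendix A also gives the constant that is needed in that situation.

**Corollary 4.1.** *Let $R,S\ge2$ and $L=\max\{R,S\}$. On the family of all tables in which both alleles occur, the sensitivity of $Y_A$ is $\frac{N^2}{RS}\frac{2L}{L+1}$.*

*Proof.* Identity (A.1) needs only that both alleles occur. For a change in the cases, it gives $\delta\le\varphi_k(2S,0)\le 2S/(S+1)$. Equality holds if the control row is $(S,0,0)$ and the case row changes from $(0,0,R)$ to $(1,0,R-1)$. Changes in the controls are symmetric. $\square$

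For $R=S$ the constant is $8N/(N+2)$. We recall this value from the balanced setting of [9] and do not claim it as new.

## 5. Conclusions

The sensitivities of the genotype and allelic statistics follow from the same identity, applied with steps of size one for the former and of size one or two for the latter. The proof also explains why the allelic formula has four terms. The individual who changes may be a case or a control, and the heterozygote required by the positive margins may lie in that individual's group or in the other one.

# Appendices

## Appendix A. Proof of Theorem 3.2

*Proof.* Let $D\sim D'$ have positive margins, and put
$$\delta=\frac{RS}{N^2}\{Y_A(D)-Y_A(D')\}.$$
Since the pair can be reversed, it suffices to bound $\delta$ from above. Since $Y_A$ and $\Delta$ are symmetric in cases and controls, we may assume that a case changes.

In passing from $D$ to $D'$, this case gains $k\in\{1,2\}$ copies of one allele, which we call $a$, and loses $k$ copies of the other, which we call $b$. Let the controls carry $y$ copies of $a$ and $z$ copies of $b$. Let the cases carry $p$ copies of $a$ in $D$ and $q$ copies of $b$ in $D'$. Then $y+z=2S$ and $p+q=2R-k$.

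The case count of $a$ rises from $p$ to $p+k$, and that of $b$ falls from $q+k$ to $q$. Applying (1) to the allelic table, we obtain
$$\delta=\varphi_k(y,p)-\varphi_k(z,q).\tag{A.1}$$
We now use (2) in each of three scenarios.

(i) If $k=2$ and $z=0$, then no control is a heterozygote. Hence some case in $D$ is one, and $p\ge1$. Therefore
$$\delta\le\varphi_2(2S,1)=A(S).$$

(ii) If $k=2$ and $z\ge1$, then $y\le2S-1$ and $q\le2R-2$. Therefore
$$\delta\le\varphi_2(2S-1,0)-\varphi_2(1,2R-2)=B(R,S).$$

(iii) If $k=1$, let $L=\max\{R,S\}$, which is at least $2$. Then
$$\delta\le\varphi_1(2L,0)=\frac{2L}{2L+1}<\frac{2L}{2L+1}\cdot\frac{4L}{2L+3}=A(L).$$

This proves the upper bound.

For equality, order the columns as $aa,ab,bb$, with the cases in the first row, and consider the pairs
$$
\begin{pmatrix}0&1&R-1\\ S&0&0\end{pmatrix}\to\begin{pmatrix}1&1&R-2\\ S&0&0\end{pmatrix},
\qquad
\begin{pmatrix}0&0&R\\ S-1&1&0\end{pmatrix}\to\begin{pmatrix}1&0&R-1\\ S-1&1&0\end{pmatrix}.
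$$
The first pair has positive margins if $R\ge3$. It has $(y,z,p)=(2S,0,1)$, so $\delta=A(S)$. The second pair has positive margins if $R,S\ge2$. It has $(y,z,p,q)=(2S-1,1,0,2R-2)$, so $\delta=B(R,S)$. Exchanging cases and controls gives $A(R)$ and $B(S,R)$. Thus all four values are attained when $R,S\ge3$. $\square$

## Appendix B. Proof of Proposition 3.3

*Proof.* By symmetry, let $R\le S$, so that $R\in\{1,2\}$ and $S\ge2$. The product form of $\varphi_2$ shows that $A$ is strictly increasing. Subtraction gives
$$A(S)-B(1,S)=\frac{8(S^2-S+3)}{3(2S+1)(2S+3)},\qquad
A(S)-B(2,S)=\frac{8(S-1)(S-12)}{15(2S+1)(2S+3)}.\tag{B.1}$$

Suppose that $R=2$ and $S\le12$. Then $A(2)\le A(S)\le B(2,S)$, so the maximum in $\Delta$ is $B(2,S)$ or $B(S,2)$. Appendix A shows that both values are attained.

Suppose instead that $R=1$, or that $R=2$ and $S\ge13$. Then $A(R)<A(S)$, and $B(R,S)<A(S)$ by (B.1). We also have $B(S,R)<A(S)$, because
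$$B(S,1)<\tfrac23<\tfrac{32}{35}=A(2),\qquad B(S,2)<\tfrac65<\tfrac{1352}{783}=A(13).$$
The bound in scenario (iii) is strict, so $\Delta$ could be attained only by changing a case as in scenario (i). In that scenario all controls have genotype $aa$, and so does the changed case in $D'$. Positive margins in $D'$ then require two further cases, with genotypes $ab$ and $bb$, which contradicts $R\le2$. As there are only finitely many tables, the sensitivity is strictly less than $\Delta$. $\square$

## References

[1] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics* 4(8) (2008), e1000167.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference* (2006), 265–284.

[3] C. Uhler, A. Slavković, S. E. Fienberg. Privacy-preserving data sharing for genome-wide association studies. *Journal of Privacy and Confidentiality* 5(1) (2013), 137–166.

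[4] F. Yu, S. E. Fienberg, A. Slavković, C. Uhler. Scalable privacy-preserving data sharing methodology for genome-wide association studies. *Journal of Biomedical Informatics* 50 (2014), 133–141. Theorem numbers refer to arXiv:1401.5193.

[5] F. Yu, Z. Ji. Scalable privacy-preserving data sharing methodology for genome-wide association studies: an application to iDASH healthcare privacy protection challenge. *BMC Medical Informatics and Decision Making* 14(Suppl 1) (2014), S3.

[6] S. Simmons, B. Berger. Realizing privacy preserving genome-wide association studies. *Bioinformatics* 32(9) (2016), 1293–1300.

[7] K. Kakizaki, K. Fukuchi, J. Sakuma. Differentially private chi-squared test by unit circle mechanism. *Proceedings of the 34th International Conference on Machine Learning*, PMLR 70 (2017), 1761–1770.

[8] Y. Sei, A. Ohsuga. Privacy-preserving chi-squared test of independence for small samples. *BioData Mining* 14 (2021), 6.

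[9] A. Yamamoto, T. Shibuya. More practical differentially private publication of key statistics in GWAS. *Bioinformatics Advances* 1(1) (2021), vbab004.
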